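\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[breaklinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\corr}{Corr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}

\title{\LARGE \textbf{Control variates at complex arguments for the empirical Moment Generating Function: the effective sample size of noisy sources}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

When each source equals the target plus an independent error, a Szeg\H{o}-type integral of the source--target correlation along the complex line $\re z=u/2$ gives the number of target observations that all the data are worth for estimating the Moment Generating Function at $u$, in the worst case over targets. Finite-sample upper and lower bounds are proved, by an estimator that knows neither the target law nor the error laws. They agree to first order when the ratio of the sample sizes grows subpolynomially and the correlation at $u$ is not too small.
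\vspace{20pt}

\section{Introduction}\label{sec:intro}
Large deviation rates, entropic risks and free energies are all computed from a Moment Generating Function (MGF). For a real random variable $T$ with i.i.d. copies $T_1,\dots,T_n$, the MGF and its empirical version (EMGF) are
\begin{align*}
M(u)=\E\left[\exp(uT)\right],\qquad \widehat M_n(u)=\frac1n\sum_{i=1}^n\exp(uT_i).
\end{align*}
As $u$ grows, $M(u)$ is carried by values of $T$ too rare to appear in the sample, and the EMGF breaks down \citep{bbm,rat}. \citet[Theorem 1.1]{cd} located the breakdown. If $uT-\log M(u)$ concentrates around a level $h$ under the law tilted by $e^{uT}$, then the EMGF is accurate when $\log n$ is well above $h$, and inaccurate when $\log n$ is well below $h$. \citet{bs} study the same sample size question for general estimators.

\citet{bmbn} asked whether a correlated \emph{source} $S$ can help to estimate the MGF of the \emph{target} $T$ at large $u$. They take $e^{uS}$ as a control variate, so that the gain depends on $\corr(e^{uT},e^{uS})$. In the Weibull domain of attraction, they find that a gain persists only under asymptotic dependence and equal Extreme Value Indices (EVI). This leaves open how much information the source contains, and whether any method can use it to move the breakdown point. Their discussion suggests drawing on estimates made at smaller arguments.

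We address these questions when the source is the target plus an independent error, $S=T+W$. This is the classical model of an imprecise measurement, and one in which the above correlation typically vanishes as $u\to+\infty$. The data are those of the approximate control variates method \citep{gorodetsky}: $n$ pairs $(T_i,S_i)$ and $m$ further source values. We show that they are worth $\neff$ target observations, where
\begin{equation}\label{eq:intro}
\log\neff=\frac{\pi}{2}\int_{\R}\frac{\log\left(n+m\,\rho\left(\frac u2+iuy\right)^2\right)}{\cosh^2(\pi y)}\,dy
\end{equation}
and $\rho(z)$ is the modulus of the uncentred correlation between $e^{zT}$ and $e^{zS}$.

To be precise, let $L=\log(1+m/n)$ and $H=\log(1/\rho(u)^2)$, and suppose that both are at most $\frac17\log n$. An explicit estimator is accurate for every target whose level is below $\log\neff$, and no estimator is accurate for all targets of a level above $\log\neff$. Both statements hold up to a margin of order $1+L^{2/3}+L^2/\log n+\log(1+H)$, whereas the gain $\log(\neff/n)$ ranges between $0$ and $L$. The estimator does not know the error law, and the impossibility result holds even if that law is known. No smoothness, tail model or parametric form is assumed, and several sources are allowed.

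The usual correction for noise in an exponential average divides by the MGF of the error; see \citet{ceperley}, \citet{garcia} and \citet{hillebrand} for corrections of this kind. Suppose that $uW$ is Gaussian with a large variance $\sigma^2=o(\log n)$. By the theorem of \citet{cd}, this correction needs about $e^{\sigma^2/2}$ source values to replace one target value. Our results show that the optimal rate of exchange for an abundant source with known error law is $e^{\sigma^2/3+o(\sigma^2)}$. They also show that the source starts to help when $m/n$ passes $e^{\sigma^2/4+o(\sigma^2)}$, whether or not the error law is known.

Several ingredients are classical. Pooling samples frequency by frequency and estimating the error transform from an auxiliary sample come from deconvolution \citep{dm,neumann}. Our contour integral is a Carleman formula \citep{aizenberg} built on Szeg\H{o}'s outer function, and it acts as a smooth version of the truncation of \citet{ionides}. The weight in \eqref{eq:intro} is a limit of the kernel in the three-lines theorem of \citet{hirschman}, also used by \citet{sbt}. Two-point lower bounds for linear functionals go back to Le Cam and to \citet{dl}, and were combined with three-lines arguments by \citet{psw} and \citet{pw}. The last paper expresses minimax risks in known mixture models through a modulus of continuity, which has to be evaluated case by case. To our knowledge, formula \eqref{eq:intro}, its optimality and its attainment with an unknown error law are new.

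Section~\ref{sec:cv} constructs the estimator. Section~\ref{sec:asymp} states the upper and lower bounds, and Section~\ref{sec:num} evaluates them on two examples. All proofs are in Appendix~\ref{sec:proofs}.

\section{Control variates at complex arguments}\label{sec:cv}
Fix $u>0$ and assume $M(u)<\infty$. There are $k\ge1$ sources
\begin{equation}\label{eq:model}
S_j=T+W_j,\quad j=1,\dots,k,\qquad\text{with $(W_1,\dots,W_k)$ independent of $T$}.
\end{equation}
We write $K_j(z)=\E[e^{zW_j}]$ and assume $K_j(u)<\infty$. We observe $n\ge1$ copies of $(T,S_1,\dots,S_k)$ and, for each $j$, another $m_j\ge1$ copies of $S_j$ alone. All these copies are independent. It is convenient to regard the target as source number $0$, with $W_0=0$ and $m_0=n$. Set
\[
N=\sum_{j=0}^k m_j,\qquad L=\log\frac Nn,\qquad p(y)=\frac{\pi}{2\cosh^2(\pi y)}.
\]
The function $p$ is a logistic density, with mean $0$ and variance $1/12$.

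\begin{defin}[Effective sample size]\label{def:neff}
The correlation of source $j$ with the target at a complex argument $z$ is
\[
\rho_j(z)=\frac{|K_j(z)|}{\sqrt{K_j(2\re z)}}.
\]
The effective sample size $\neff\in[n,N]$ is defined by
\[
\log\neff=\int_\R\log\Big(n+\sum_{j=1}^k m_j\,\rho_j\left(\tfrac u2+iuy\right)^2\Big)\,p(y)\,dy .
\]
\end{defin}

Whenever the moments exist, $\rho_j(z)^2=|\E[e^{zS_j}\overline{e^{zT}}]|^2/(\E|e^{zS_j}|^2\,\E|e^{zT}|^2)$, which explains the name. At the real point $u$,
\[
\corr\left(e^{uT},e^{uS_j}\right)^2=\frac{K_j(u)^2\left(M(2u)-M(u)^2\right)}{K_j(2u)M(2u)-K_j(u)^2M(u)^2}\le\rho_j(u)^2 .
\]
The control variate $e^{uS_j}$ therefore removes at most a fraction $\rho_j(u)^2$ of the variance, however large $m_j$ is.

We proceed in two steps. The first estimates $M$ on a vertical line near $u/2$, where the exponentiated data fluctuate much less than at $u$. Let $\widehat K_j$ be the EMGF of the $n$ errors $S_j-T$ seen in the paired sample. Let $\widehat G_j$ be the EMGF of the $m_j$ unpaired values of $S_j$, and let $\widehat G_0=\widehat M_n$. By \eqref{eq:model}, the contrast $\widehat G_j-\widehat K_j\widehat M_n$ has mean zero, so it can serve as a control variate.

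\begin{defin}[Control variates estimator at a complex argument]\label{def:acv}
For $0\le\re z\le1$, let
\[
c_j=\widehat K_j(u),\qquad \kappa_j(z)=c_j^{-z}\widehat K_j(uz),\qquad \widehat Q(z)=\frac1N\sum_{j=0}^k m_j|\kappa_j(z)|^2 .
\]
The estimator of $M(uz)$ is
\[
\widetilde M(z)=\widehat M_n(uz)+\sum_{j=1}^k w_j(z)\left(\widehat G_j(uz)-\widehat K_j(uz)\widehat M_n(uz)\right),\qquad w_j(z)=\frac{m_j\,\overline{\kappa_j(z)}\,c_j^{-z}}{N\widehat Q(z)} .
\]
\end{defin}

The precision of $\widetilde M$ varies along the line like $N\widehat Q$. The second step carries these estimates to the point $u$ by a Cauchy integral, with a holomorphic weight of modulus $\widehat Q^{1/2}$ that evens out their errors.

\begin{defin}[Contour estimator]\label{def:contour}
Fix $\eps\in(0,1/8]$ and suppose $L\le\frac17\log n$. Let $\beta=\frac12-L/\log N\in[\frac38,\frac12]$. With $Q=\widehat Q$, define for $|\re\zeta|<\beta$
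\begin{equation}\label{eq:J}
J(\zeta)=-\frac1{4\beta}\int_\R\frac{\sin(\pi\zeta/\beta)}{\cos(\pi\zeta/\beta)+\cosh(\pi y/\beta)}\,\log Q(1-\beta+iy)\,dy,\qquad \theta=J'(0),
\end{equation}
and extend $J$ by continuity to $\re\zeta=\beta$. Set $\lambda=9+3(\theta/\eps)^{1/3}$ and $C_0=3\log(12(k+3)/\eps^3)$. For $l\in\mathbb Z$, let $t_l=l+\log N-\theta-\lambda^2/4-C_0$ and
\[
\widehat M_{(l)}=\frac1{2\pi i}\int_{\re\zeta=\beta}\widetilde M(1-\zeta)\exp\left((t_l+\theta)\zeta-J(\zeta)+\tfrac12\lambda^2\zeta^2\right)\frac{d\zeta}{\zeta}.
\]
The contour estimator $\widehat M^{C}(u)$ is $\widehat M_{(l)}$ for the largest $l$ such that $\widehat M_{(l)}\ge e^l$, and $0$ if there is no such $l$.

Its \emph{known-error version} uses $K_j$ in place of $\widehat K_j$ and takes $\beta=\frac12$, with no condition on $L$.
\end{defin}

Each $\widehat M_{(l)}$ is real by conjugate symmetry. It is $O(e^{\beta l})$ for given data, so the set of admissible $l$ is bounded above. The only tuning parameter is the accuracy $\eps$. The proof shows that $\widehat M_{(l)}$ estimates the mean of $e^{uT}$ smoothly truncated at $uT=t_l$, so the estimator is biased.

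\section{Extremal behaviour of MGF estimates with noisy sources}\label{sec:asymp}
Following \citet{cd}, we measure how extreme the argument $u$ is by a quantile of the log-likelihood ratio under the tilted law. For $h\ge0$, let $\mathcal P(h,\eps)$ be the set of all target laws with $M(u)<\infty$ and
\begin{equation}\label{eq:class}
\E\left[e^{uT}\,\ind\{uT-\log M(u)>h\}\right]\le\eps\,M(u).
\end{equation}
We say that such a target has level $h$. Every target has a finite level. As $u\to+\infty$, a standard Gaussian target has level $u^2/2+O(u)$, and a target with EVI $\gamma^T<0$ has level $(1+o(1))\log(u)/|\gamma^T|$.

For given error laws and sample sizes, define the \emph{reach} $h^*$ as the supremum of the $h$ for which some estimator $\widehat M$ satisfies
\begin{equation}\label{eq:accurate}
\sup_{\mathcal P(h,\eps)}\Prob\left(\left|\frac{\widehat M}{M(u)}-1\right|>4\eps\right)\le3\eps .
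\end{equation}
In this definition the estimator may depend on the error laws. Our main condition and our remainder term are
\begin{equation}\label{eq:cond}
\max(L,H)\le\tfrac17\log n,\quad\text{where } H=\max_{1\le j\le k}\log\frac{K_j(2u)}{K_j(u)^2},\qquad\text{and}\qquad \mathcal E=1+L^{2/3}+\frac{L^2}{\log n}.
\end{equation}
Thus $N\le n^{8/7}$, and the squared correlations $\rho_j(u)^2$ may be as small as $n^{-1/7}$.

\subsection{Extremal accuracy of the contour estimator}

\begin{theorem}\label{th:upper}
Assume \eqref{eq:model} and let $\eps\in(0,1/8]$. There is a constant $C$, depending only on $\eps$ and $k$, with the following properties.
\begin{enumerate}
\item[(i)] Under \eqref{eq:cond}, the contour estimator satisfies \eqref{eq:accurate} whenever
\[
0\le h\le\log\neff-C\,\mathcal E .
\]
\item[(ii)] Without \eqref{eq:cond}, its known-error version satisfies \eqref{eq:accurate} whenever
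\[
0\le h\le\log\neff-C\left(1+\log(N/\neff)\right)^{2/3}.
\]
\end{enumerate}
\end{theorem}

See Section~\ref{sec:proof_upper} for the proof. The estimator is not told $h$ or the order of magnitude of $M(u)$. When $\log(\neff/n)$ is much larger than $\mathcal E$, it is accurate even for targets whose MGF is carried by values that, with high probability, none of the $n$ pairs contains.

\subsection{Optimality of the effective sample size}
The next result shows that no method does substantially better.

\begin{theorem}\label{th:lower}
Assume \eqref{eq:model}, fix any error laws and sample sizes satisfying \eqref{eq:cond}, and let $\eps\in(0,1/8]$. There is a constant $C$, depending only on $\eps$ and $k$, such that if
\[
h\ge\log\neff+C\,\mathcal E+\log(1+H),
\]
then $\mathcal P(h,\eps)$ contains two laws with finite upper endpoints whose MGFs satisfy $M_1(u)\ge M_0(u)/\eps$, and for which the laws of the whole data set are within total variation distance $\eps$. In particular, no estimator satisfies \eqref{eq:accurate}.
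\end{theorem}

See Section~\ref{sec:proof_lower} for the proof. Under \eqref{eq:cond}, and as soon as the range of $h$ in Theorem~\ref{th:upper}(i) is not empty, the two theorems give
\begin{equation}\label{eq:main}
\boxed{\ -C\,\mathcal E\ \le\ h^*-\log\neff\ \le\ C\,\mathcal E+\log(1+H).\ }
\end{equation}
The constant is uniform over all error laws. The remainders are $o(L)$ when $L\to\infty$, $L=o(\log n)$ and $\log(1+H)=o(L)$. Since the left inequality is attained without the error laws, knowing them brings nothing at this order.

\subsection{Extremal price of the error}
The remainders disappear at first order when the error is made of many independent contributions. Take one source, with $m=m_1$, whose error is a sum of $\nu$ independent copies of a non-constant variable $V$ with $K_V(2u)<\infty$. Keep $u$, $\eps$ and the law of $V$ fixed. Set
\[
\chi(y)=-\log\rho_V\left(\tfrac u2+iuy\right)^2,\qquad c_V=\int_\R\chi(y)\,p(y)\,dy,\qquad \KL_V=\frac{uK_V'(u)}{K_V(u)}-\log K_V(u).
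\]
Here $\KL_V$ is the Kullback--Leibler divergence of the tilted law of $V$ from its original law.

\begin{corollary}\label{cor:sums}
In this setting, let $\nu\to\infty$.
\begin{enumerate}
\item[(i)] If $\nu=o(\log n)$ and $\nu^{-1}\log(m/n)\to b\in[0,\infty)$, then
\[
h^*=\log n+\nu\int_\R\left(b-\chi(y)\right)_+p(y)\,dy+o(\nu),
\]
and the contour estimator attains this reach without knowing the error law. The integral is positive if and only if $b>\chi(0)$.
\item[(ii)] If $\nu=o(\log m)$ and $\nu^{-1}\log(m/n)\to\infty$, then $h^*=\log m-\nu c_V+o(\nu)$, and the known-error version attains this reach.
\item[(iii)] One always has $c_V<\KL_V$.
\end{enumerate}
\end{corollary}

See Section~\ref{sec:proof_cor} for the proof. By (i), the source helps on the exponential scale exactly when $m\,\rho_1(u/2)^2$ exceeds $n$ on that scale. This happens although $\rho_1(u)$ tends to $0$ exponentially fast. Parts (ii) and (iii) give a comparison with the ratio estimator $\widehat G_1(u)/K_1(u)$. For a target whose tilted log-likelihood ratio concentrates at $h$, Theorem 1.1 of \citet{cd} applied to $S_1$ shows that the ratio estimator needs $\log m\approx h+\nu\,\KL_V$. The contour estimator needs exponentially fewer source values, for every admissible law of $V$.

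\section{Numerical illustration}\label{sec:num}
The values below come from closed forms, not from simulations. First let $uW$ be Gaussian with variance $\sigma^2$. Then $\rho(u)^2=e^{-\sigma^2}$, and Corollary~\ref{cor:sums} applies with $\nu=\sigma^2$, since its proof does not need $\nu$ to be an integer. We have
\[
\chi(y)=\tfrac14+y^2,\qquad c_V=\tfrac14+\tfrac1{12}=\tfrac13,\qquad \KL_V=\tfrac12 .
\]
If $m/n=e^{b\sigma^2}$ with $b\ge1/4$, and $1\ll\sigma^2\ll\log n$, an integration by parts gives
\[
\frac{h^*-\log n}{\sigma^2}\longrightarrow 2\int_0^{\sqrt{b-1/4}}y\tanh(\pi y)\,dy .
\]
Table~\ref{tab:gauss} compares this gain with what the better of the two samples gives separately. At $b=1/3$, each sample is worth about $n$ target observations, while together they are worth about $n\,e^{0.044\sigma^2}$. The source supplies the low frequencies $y$ and the target supplies the high ones.

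\begin{table}[!h]
\centering
\begin{tabular}{lcccc}
\hline
$b$ & $1/4$ & $1/3$ & $1/2$ & $1$\\
\hline
EMGF or ratio estimator, $(b-1/2)_+$ & 0 & 0 & 0 & 0.500\\
Better sample at its optimal price, $(b-1/3)_+$ & 0 & 0 & 0.167 & 0.667\\
Contour estimator on both samples (optimal) & 0 & 0.044 & 0.184 & 0.669\\
\hline
\end{tabular}
\caption{\textbf{Limiting gain in reach over $\log n$, in units of $\sigma^2$,} for a Gaussian error and $m/n=e^{b\sigma^2}$.}
\label{tab:gauss}
\end{table}

Next let $T$ have EVI $\gamma^T<0$, and let $-W$ be Gamma distributed with shape $a$ and scale $1$. The source then has a different EVI, given by $a=1/\gamma^T-1/\gamma^S$, and $\rho(u)\to0$. In this case
\[
\rho\left(\tfrac u2+iuy\right)^2=\left(\frac{1+u}{(1+u/2)^2+u^2y^2}\right)^{a}.
\]
For $u\ge1$, it follows that $\neff$ equals $n+m\,u^{-a}$ up to factors depending only on $a$. In the effective sample size, the mismatch of the EVIs thus discounts each source value by a power of $u$.

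\section{Discussion}\label{sec:conclu}
For sources that measure the target with independent errors, a vanishing correlation at $u$ limits the usual control variate but does not exhaust the information in the data. Up to the remainders in \eqref{eq:main}, that information is determined by the correlations on the line $\re z=u/2$. The suggestion of \citet{bmbn} to rely on smaller arguments thus leads to an optimal method once complex arguments are allowed.

The results have three limits. They rely on the additive model \eqref{eq:model}. Optimality is meant in the worst case over $\mathcal P(h,\eps)$, so further knowledge of the target may allow more. Finally, the constants are large and have not been optimised, and we make no claim about performance at moderate sample sizes.

When $m/n$ is a fixed power of $n$, the term $L^2/\log n$ has the same order as $L$. Theorem~\ref{th:upper}(ii) still applies in that regime, but we have not determined the exact reach there for general errors. It would also be of interest to require independence of the error only in the upper tail of the target.

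\clearpage
\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{sec:proofs}
Multiplying all variables by $u$, we take $u=1$. Adding a constant to $W_j$ changes neither $\rho_j$ nor the estimators, so we also take $K_j(1)=1$. Then $K_j(2)\le e^H$. Define
\begin{equation}\label{eq:Q0}
Q_0(z)=\frac1N\sum_{j=0}^km_j|K_j(z)|^2,\qquad \Gamma=\log\frac N{\neff}=-\int_\R\log Q_0\left(\tfrac12+iy\right)p(y)\,dy .
\end{equation}
We write $\Phi$ for the standard normal distribution function and $\varphi_\lambda$ for the $\mathcal N(0,\lambda^2)$ density. With $x_\eps=\sqrt{2\log(1/\eps)}$ we have $1-\Phi(x_\eps)\le\eps/2$.

\subsection{Properties of the function $J$}
In the next two lemmas, $Q$ is either $Q_0$ or $\widehat Q$, and $\beta\in[\frac38,\frac34]$. The function $J$ and the number $\theta=\theta_Q(\beta)$ are defined by \eqref{eq:J}, and $C$ denotes absolute constants.

Both $K_j$ and $\kappa_j$ are MGFs equal to $1$ at $1$. By Jensen's inequality, their moduli are at most $1$ on the strip $0\le\re z\le1$. The term $j=0$ of $Q$ equals $n/N$. Hence, on this strip,
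\[
-L\le\log Q\le0,\qquad Q(\bar z)=Q(z).
\]
Moreover, $\log Q$ is continuous on the closed strip. In the interior it is smooth and subharmonic, being the logarithm of a positive sum of squared moduli of holomorphic functions.

\begin{lemma}\label{lem:J}
\begin{enumerate}
\item[(a)] $J$ is holomorphic on $|\re\zeta|<\beta$ and extends continuously to $\re\zeta=\beta$. For $0\le\re\zeta\le\beta$,
\[
0\le2\re J(\zeta)\le-\log Q(1-\zeta),
\]
with equality on the right when $\re\zeta=\beta$.
\item[(b)] For real $\xi$, $J(i\xi)=i\theta\xi+i\omega(\xi)$, where $\omega$ is real, $\omega(0)=0$ and $|\omega'(\xi)|\le\theta\,(\cosh(9\xi)-1)$.
\item[(c)] We have $0\le\theta\le L/(2\beta)$,
\[
\theta_Q(\tfrac12)=-\int_\R\log Q(\tfrac12+iy)\,p(y)\,dy,\qquad |\theta_Q(\beta)-\theta_Q(\tfrac12)|\le CL\,|\beta-\tfrac12| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The fraction in \eqref{eq:J} is holomorphic in $\zeta$ and decays exponentially in $y$, locally uniformly. It equals
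\[
\frac12\tan\frac{\pi(\zeta-iy)}{2\beta}+\frac12\tan\frac{\pi(\zeta+iy)}{2\beta}.
\]
For $\zeta=v+i\xi$,
\begin{equation}\label{eq:poisson}
\frac1{2\beta}\re\tan\frac{\pi(\zeta-iy)}{2\beta}=\frac1{2\beta}\,\frac{\sin(\pi v/\beta)}{\cos(\pi v/\beta)+\cosh(\pi(\xi-y)/\beta)}
\end{equation}
is the Poisson kernel of the side $v=\beta$ of the strip $0<v<\beta$. Since $Q(1-\beta+iy)$ is even in $y$, the function $2\re J$ is the bounded harmonic function with boundary values $0$ on $v=0$ and $-\log Q(1-\zeta)$ on $v=\beta$. These values are nonnegative and smooth, so $\re J\ge0$ and $J$ extends continuously. The function $2\re J(\zeta)+\log Q(1-\zeta)$ is bounded, subharmonic and nonpositive on both sides of the strip. It is therefore nonpositive inside.

(b) Put $s=\pi\xi/\beta$ and $c=\cosh(\pi y/\beta)\ge1$. At $\zeta=i\xi$ the fraction in \eqref{eq:J} is $i\sinh s/(\cosh s+c)$. We have
\[
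(1+c)\,\frac{d}{ds}\,\frac{\sinh s}{\cosh s+c}=\frac{(1+c)(1+c\cosh s)}{(\cosh s+c)^2}\in\left[\frac1{\cosh s},\ \cosh s\right],
\]
because $1+c\le\cosh s+c\le1+c\cosh s\le(1+c)\cosh s$. Integrating against $-\log Q\ge0$ shows that the derivative of $J(i\xi)/i$ lies between $\theta/\cosh s$ and $\theta\cosh s$. The claim follows since $\pi/\beta\le9$.

(c) Differentiating \eqref{eq:J} gives
\[
\theta=-\int_\R\log Q(1-\beta+iy)\,p_\beta(y)\,dy,\qquad p_\beta(y)=\frac{\pi}{8\beta^2\cosh^2(\pi y/(2\beta))}.
\]
The kernel $p_\beta$ has mass $1/(2\beta)$, satisfies $p_{1/2}=p$, and $\|p_\beta-p\|_1\le C|\beta-\frac12|$. It remains to show that $f(x)=\int\log Q(x+iy)\,p(y)\,dy$ is $CL$-Lipschitz on $[\frac14,\frac34]$. By subharmonicity, in the sense of distributions on $(0,1)$,
\[
f''(x)\ge-\int_\R\log Q(x+iy)\,p''(y)\,dy\ge-L\|p''\|_1 .
\]
Thus $f(x)+L\|p''\|_1x^2/2$ is convex and bounded in absolute value by $CL$ on $(0,1)$. Such a function is $CL$-Lipschitz on $[\frac14,\frac34]$.
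\end{proof}

\subsection{Two Gaussian approximations}

\begin{lemma}\label{lem:gauss}
Let $\lambda\ge9$.
\begin{enumerate}
\item[(a)] For all real $r$, the function
\[
A(r)=\frac1{2\pi i}\int_{\re\zeta=\beta}e^{r\zeta}\,e^{\theta\zeta-J(\zeta)+\lambda^2\zeta^2/2}\,\frac{d\zeta}\zeta
\]
satisfies $|A(r)-\Phi(r/\lambda)|\le27\,\theta/\lambda^3$.
\item[(b)] Let $\Psi(\zeta)=e^{J(\zeta)-\theta\zeta+\lambda^2\zeta^2/2}$. The real function
\[
\psi(r)=\frac1{2\pi i}\int_{\re\zeta=v}e^{r\zeta}\,\Psi(\zeta)\,d\zeta
\]
does not depend on $v\in[0,\beta]$. It satisfies $\|\psi\|_\infty\le1$, $\|\psi\|_2\le1$ and $\|\psi-\varphi_\lambda\|_1\le C\theta/\lambda^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $e^{\pm J}$ are bounded on $0\le\re\zeta\le\beta$, so the Gaussian factor justifies all shifts of contour.

(a) Without the factor $e^{\theta\zeta-J(\zeta)}$, the integral equals $\Phi(r/\lambda)$. The difference of the two integrands has no pole at $0$, and we integrate it on the imaginary axis. By Lemma~\ref{lem:J}(b),
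\[
|A(r)-\Phi(r/\lambda)|\le\frac1{2\pi}\int_\R\frac{|\omega(\xi)|}{|\xi|}e^{-\lambda^2\xi^2/2}d\xi
\le\frac{\theta}{\sqrt{2\pi}\,\lambda}\left(e^{81/(2\lambda^2)}-1\right)\le\frac{27\,\theta}{\lambda^3}.
\]

(b) Take $v=0$. Then $|\Psi(i\xi)|=e^{-\lambda^2\xi^2/2}$, which gives the first two bounds. The Fourier transform of $\psi-\varphi_\lambda$ is $f(\xi)=(e^{i\omega(\xi)}-1)e^{-\lambda^2\xi^2/2}$. With $x=\lambda\xi$, Lemma~\ref{lem:J}(b) yields
\[
|f(\xi)|+\lambda^{-1}|f'(\xi)|\le C\theta\lambda^{-3}(1+|x|)^4e^{|x|-x^2/2}.
\]
By the Cauchy--Schwarz inequality with weight $1+r^2/\lambda^2$ and Plancherel's identity,
\[
\|\psi-\varphi_\lambda\|_1\le C\sqrt\lambda\left(\|f\|_2+\lambda^{-1}\|f'\|_2\right)\le C\theta\lambda^{-3}.\qedhere
\]
\end{proof}

From now on, $C$ may depend on $\eps$ and $k$.

\subsection{Proof of Theorem~\ref{th:upper}: accuracy of the contour estimator}\label{sec:proof_upper}
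We begin with (i). Write $\eta=L/\log N$, $\alpha=1-\beta=\frac12+\eta$ and $M=M(1)$. The hypothesis forces $\frac87\log n\ge\log\neff\ge C$. By enlarging $C$, we may therefore assume $(4k+1)n^{-1/2}\le\eps$.

\paragraph{Step 1: the estimated error laws.}
Let $R(z)=N^{-1}\sum_jm_j|\widehat K_j(z)-K_j(z)|^2$. We have $\E|\widehat K_j(z)-K_j(z)|^2\le K_j(2\re z)/n$. By log-convexity, $K_j(2\alpha)\le e^{2\eta H}\le n^\eta$. Also $N^{1-\eta}=n$, so that $N^{2\beta}=nN^{-\eta}\le n^{1-\eta}$. Hence
\[
\E(c_j-1)^2\le n^{-1/2},\qquad e^L\,\E R(\tfrac12+iy)\le n^{-1/2},\qquad \E R(\alpha+iy)\le N^{-2\beta}.
\]
By Markov's inequality, the following hold together with probability at least $1-2\eps$:
\begin{equation}\label{eq:good}
\tfrac12\le c_j\le2\ \text{ for all }j,\qquad e^L\!\int_\R R(\tfrac12+iy)\,p(y)\,dy\le1,\qquad \int_\R\sqrt{R(\alpha+iy)}\,e^{-\pi y^2}dy\le\frac{N^{-\beta}}\eps .
\end{equation}
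We condition on the errors of the paired sample and assume \eqref{eq:good}. This fixes $c_j$, $\kappa_j$, $J$, $\theta$ and $\lambda$. By \eqref{eq:model}, it does not change the joint law of the $T_i$ and the unpaired values.

On $\re z=\frac12$ we have $|\widehat K_j|^2=c_j|\kappa_j|^2$. Therefore $Q_0\le4\widehat Q+2R\le4\widehat Q\,(1+e^LR)$. Taking logarithms and integrating against $p$ gives $\theta_{\widehat Q}(\frac12)\le\Gamma+3$. Lemma~\ref{lem:J}(c) then gives
\[
\theta\le\Gamma+3+CL^2/\log n,\qquad \lambda^2\le C(1+L^{2/3}).
\]
Let $l_0$ be the largest integer with $e^{l_0}\le M/2$. If the constant of the theorem is large enough, the hypothesis on $h$ implies
\begin{equation}\label{eq:tl}
t_l\ge\log M+h+\lambda x_\eps\qquad\text{for all }l\ge l_0 .
\end{equation}

\paragraph{Step 2: the deterministic part.}
Let $M_{(l)}$ be the integral defining $\widehat M_{(l)}$, with $M(1-\zeta)$ in place of $\widetilde M(1-\zeta)$. By Fubini's theorem, $M_{(l)}=\E[e^TA(t_l-T)]$. By Lemma~\ref{lem:gauss}(a) and the choice of $\lambda$, we have $|A(r)-\Phi(r/\lambda)|\le\eps$. With \eqref{eq:class} and \eqref{eq:tl}, this gives
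\begin{equation}\label{eq:det}
(1-3\eps)M\le M_{(l)}\le(1+\eps)M\qquad\text{for all }l\ge l_0 .
\end{equation}

\paragraph{Step 3: the random part.}
Definition~\ref{def:acv} can be rewritten as
\[
\widetilde M(z)=\frac1{N\widehat Q(z)}\sum_{j=0}^km_j\,\overline{\kappa_j(z)}\,c_j^{-z}\,\widehat G_j(z).
\]
Put $z=1-\zeta=\alpha+iy$, and write $\widehat M_{(l)}=\int\widetilde M(\alpha+iy)\,\Omega_l(y)\,dy$. By Lemma~\ref{lem:J}(a), $|e^{-J(\zeta)}|=\widehat Q(z)^{1/2}$ on the contour. Using $\frac38\le\beta\le\frac12$, $\lambda\ge9$ and the definition of $t_l$, we get
\[
|\Omega_l(y)|\le B_l\,\widehat Q(\alpha+iy)^{1/2}\,e^{-\pi y^2},\qquad B_l=N^\beta e^{\beta(l-C_0)} .
\]
Since $m_j|\kappa_j|^2\le N\widehat Q$, an observation $s$ from sample $j$ contributes to $\widehat M_{(l)}$ a real term of absolute value at most $B_l(Nm_j)^{-1/2}(e^s/c_j)^\alpha$. As $\E[e^{S_j}]=M$, the $L^{1/\alpha}$ norm of this term is at most $B_l(Nm_j)^{-1/2}(2M)^\alpha$.

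The inequality of \citet{vbe} states that $\E|\sum X_i|^q\le2\sum\E|X_i|^q$ for independent centred variables and $1\le q\le2$. Applying it to each sample with $q=1/\alpha$ gives
\[
\E\left|\widehat M_{(l)}-\E\widehat M_{(l)}\right|\le\sum_{j=0}^k\frac{2B_l\,(4m_jM)^\alpha}{\sqrt{Nm_j}}\le8(k+1)\,B_lN^{-\beta}M^\alpha .
\]
Next, $\E\widehat G_j(z)=M(z)K_j(z)$ and $|M(z)|\le M^\alpha$. By the Cauchy--Schwarz inequality,
\[
\left|\E\widetilde M(z)-M(z)\right|=\frac{|M(z)|}{N\widehat Q(z)}\Big|\sum_jm_j\,\overline{\kappa_j(z)}\,c_j^{-z}\big(K_j(z)-\widehat K_j(z)\big)\Big|\le2M^\alpha\sqrt{\frac{R(z)}{\widehat Q(z)}} .
\]
With \eqref{eq:good}, it follows that $|\E\widehat M_{(l)}-M_{(l)}|\le2\eps^{-1}B_lN^{-\beta}M^\alpha$. Now $8(k+1)+2/\eps\le(k+3)/\eps$ and $\beta\ge\frac13$. The choice of $C_0$ thus gives
\[
\E\left|\widehat M_{(l)}-M_{(l)}\right|\le\frac{\eps^2}{12}\,M^\alpha e^{\beta l}.
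\]

\paragraph{Step 4: the choice of $l$.}
Let $x_l=e^l/M$. By Markov's inequality, the bound
\begin{equation}\label{eq:dev}
\left|\widehat M_{(l)}-M_{(l)}\right|\le\eps\max(M,e^l/2)
\end{equation}
fails with probability at most $\frac\eps6\min(x_l^\beta,x_l^{-\alpha})$. The sum of these probabilities over $l\in\mathbb Z$ is at most $\frac\eps6\big((1-e^{-3/8})^{-1}+(1-e^{-1/2})^{-1}\big)\le\eps$.

Suppose that \eqref{eq:dev} holds for all $l$. By \eqref{eq:det}, $\widehat M_{(l_0)}\ge(1-4\eps)M\ge e^{l_0}$. If $e^l>2M$, then $\widehat M_{(l)}\le(1+2\eps)e^l/2<e^l$. The selected index therefore satisfies $l\ge l_0$ and $e^l\le2M$. For this index, \eqref{eq:det} and \eqref{eq:dev} give $|\widehat M^C-M|\le4\eps M$. The total failure probability is at most $3\eps$, which proves (i).

For (ii), we have $\alpha=\beta=\frac12$, $c_j=1$, $R=0$ and $\theta=\Gamma$. Thus \eqref{eq:good} is trivial, $\lambda^2\le C(1+\Gamma)^{2/3}$, and the hypothesis on $h$ gives \eqref{eq:tl}. Steps 2 to 4 do not use \eqref{eq:cond} and apply unchanged. \qed

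\subsection{Proof of Theorem~\ref{th:lower}: two indistinguishable targets}\label{sec:proof_lower}
The last assertion of the theorem follows from the first. Indeed, the intervals $[\frac12M_i(1),\frac32M_i(1)]$, $i=0,1$, are disjoint. The two failure probabilities of any estimator therefore add up to at least $1-\eps>6\eps$.

Let $n_0$ be a sufficiently large constant depending on $\eps$ and $k$. Suppose first that $n<n_0$ or $L>\frac1{40}\log n$. Then $L\le\log n_0+40L^2/\log n$, so for $C$ large the hypothesis gives $h\ge\log(N/\eps^2)$. Take for the first law the point mass $\delta_0$. For the second, move a mass $e^{-h}/\eps\le\eps/N$ from $0$ to $h$. These two laws have the required properties. We assume from now on that $n\ge n_0$ and $L\le\frac1{40}\log n$.

\paragraph{Step 1: parameters.}
Let $a=2/\eps$ and $\lambda=C_1(1+L)^{1/3}$, where $C_1\ge9$ depends only on $\eps$ and is fixed below. Set
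\[
D=\min\left(\tfrac18\log n,\ \lambda x_\eps(1+L)^2\right),\qquad \eta=L/D,\qquad \beta=\tfrac12+\eta .
\]
We have $D\ge4L$, so $\beta\le\frac34$. For $n_0$ large we also have $D\ge\lambda x_\eps$. Apply Lemmas~\ref{lem:J} and~\ref{lem:gauss} with $Q=Q_0$ and this $\beta$. They give
\begin{equation}\label{eq:theta}
\Gamma-C\left(1+L^2/\log n\right)\le\theta\le L .
\end{equation}
Since $\theta\le L$, we can fix $C_1$ so that $\|\psi-\varphi_\lambda\|_1\le\eps^2/16$. Finally, set $H'=H+2$ and
\[
D_1=2D+2H'+L+\log\frac{8ka}\eps,\qquad D_2=D_1+H',\qquad t=\log N-\theta+\lambda^2+\log\frac{200a^2D_2}{\eps^3}.
\]
By \eqref{eq:cond}, $t\ge\log n\ge D_2$ for $n_0$ large. Also $D_2\le C(1+L)^3(1+H)$. With \eqref{eq:theta}, the hypothesis on $h$ therefore implies
\begin{equation}\label{eq:ht}
h\ge t+\lambda x_\eps .
\end{equation}

\paragraph{Step 2: the perturbation.}
Let $\psi_D=\psi\,\ind_{[-D,D]}$, and define
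\[
\Delta(x)=a\,e^{-x}\psi_D(x-t),\qquad F_j(s)=\E[\Delta(s-W_j)],\quad j=0,\dots,k .
\]
Lemma~\ref{lem:gauss}(b) gives
\begin{equation}\label{eq:Delta}
\|\Delta\|_\infty\le ae^{D-t},\qquad \|\Delta\|_1\le2ae^{D-t},\qquad \int e^x|\Delta(x)|\,dx\le2a .
\end{equation}
We claim that
\begin{equation}\label{eq:energy}
\sum_{j=0}^km_j\int_\R F_j(s)^2e^s\,ds\le6a^2Ne^{-t-\theta+\lambda^2}.
\end{equation}
The function $e^{s/2}F_j(s)$ is the convolution of $e^{x/2}\Delta(x)$ with the law of $W_j$ weighted by $e^{w/2}$. By Plancherel's identity, the left side of \eqref{eq:energy} equals
\[
a^2Ne^{-t}\,\frac1{2\pi}\int_\R Q_0(\tfrac12-iy)\,|\Psi_D(y)|^2\,dy,
\]
where $\Psi_D$ is the Fourier transform of $e^{-r/2}\psi_D(r)$. The Fourier transform of $e^{-r/2}\psi(r)$ is $\Psi(\frac12+iy)$, and Lemma~\ref{lem:J}(a) gives
\[
\frac1{2\pi}\int_\R Q_0(\tfrac12-iy)\,|\Psi(\tfrac12+iy)|^2\,dy\le e^{-\theta+\lambda^2/4}.
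\]
It remains to bound the effect of the truncation. On the right, $\int_{r>D}\psi^2e^{-r}dr\le e^{-D}\le e^{-L}$. On the left, Plancherel's identity on $\re\zeta=\beta$ gives
\[
\int_{r<-D}\psi^2e^{-r}\,dr\le e^{-2\eta D}\int_\R\psi^2e^{-2\beta r}\,dr=\frac{e^{-2L}}{2\pi}\int_\R|\Psi(\beta+iy)|^2\,dy\le e^{-L+\lambda^2}.
\]
Since $Q_0\le1$ and $\theta\le L$, the inequality $|x+x'|^2\le2|x|^2+2|x'|^2$ proves \eqref{eq:energy}.

\paragraph{Step 3: a background that hides the perturbation.}
Let $\mu=\mu_0+\dots+\mu_k$, where
\begin{align*}
\mu_0(x)&=\frac{\eps}{16D_2}\,e^{-x}\,\ind\{|x-t|\le D_2\},\\
\mu_j(x)&=a\,e^{2D+H'+L-t}\;\Prob\left(|x-t-W_j|\le D+H'\right)\ind\{x\le t-D_1+H'\},\qquad j\ge1 .
\end{align*}
The terms $j\ge1$ deal with the lower tails of the errors, on which nothing is assumed. We have $\int e^x\mu_0=\eps/8$, and $\int e^x\mu_j\le\eps/(8k)$ for $j\ge1$ by the choice of $D_1$. Hence
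\begin{equation}\label{eq:mu}
\int_\R e^x\mu(x)\,dx\le\eps/4 .
\end{equation}
As for total masses, $\int\mu_0\le\eps/8$ because $t\ge D_2$, and $\int\mu_j\le2a(D+H')e^{2D+H'+L-t}$ for $j\ge1$. Since $2D+H+L\le\frac12\log n$ and $t\ge\log n$, we get $\int\mu+\|\Delta\|_1\le\frac12$ for $n_0$ large.

Let $g_j(s)=\E[\mu(s-W_j)]$. From $K_j(1)=1$ and $K_j(2)\le e^H$,
\[
\E\left[e^{W_j}\ind\{|W_j|\le H'\}\right]\ge1-2e^{-2}\ge\tfrac12,\qquad\text{hence}\qquad \Prob(|W_j|\le H')\ge\tfrac12e^{-H'} .
\]
We deduce that, for $j=0,\dots,k$,
\begin{equation}\label{eq:g}
g_j(s)\ge\frac{\eps}{32D_2}\,e^{-s}\quad\text{if }|s-t|\le D_1,\qquad\qquad g_j(s)\ge\tfrac12e^{D+L}|F_j(s)|\quad\text{if }s<t-D_1 .
\end{equation}
The first bound comes from $\mu_0$. The second is trivial for $j=0$, since $F_0=\Delta$ vanishes there. For $j\ge1$, \eqref{eq:Delta} gives $|F_j(s)|\le ae^{D-t}\,\Prob(|s-t-W_j|\le D)$. Hence $\mu_j(s-w)\ge e^{D+H'+L}|F_j(s)|$ whenever $s<t-D_1$ and $|w|\le H'$, and the bound follows.

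\paragraph{Step 4: the two laws.}
Let $\Delta_+$ and $\Delta_-$ be the positive and negative parts of $\Delta$. Define
\[
P_0=\pi_0\delta_0+(\mu+\Delta_-)(x)\,dx,\qquad P_1=\pi_1\delta_0+(\mu+\Delta_+)(x)\,dx,
\]
where $\pi_0,\pi_1\in[\frac12,1]$ make the total masses equal to $1$. Both laws have finite upper endpoints.

We have $\int e^x\Delta_-\le a\|\psi-\varphi_\lambda\|_1\le\eps/8$. With \eqref{eq:mu}, the continuous part of $P_0$ contributes at most $\eps/2$ to $M_0(1)$, and $\frac12\le M_0(1)\le\frac32$. Since $h\ge1$, the atom lies below $\log M_0(1)+h$. Thus $P_0\in\mathcal P(h,\eps)$.

Since $D\ge\lambda x_\eps$,
\[
M_1(1)\ge a\int_{-D}^D\psi\ge a\left(1-\eps-\frac{\eps^2}{16}\right)\ge\frac3{2\eps}\ge\frac{M_0(1)}\eps .
\]
By \eqref{eq:ht} and \eqref{eq:mu},
\[
\int_{x>h}e^x\,dP_1(x)\le\frac\eps4+a\left(\frac\eps2+\frac{\eps^2}{16}\right)\le\frac32\le\eps M_1(1).
\]
As $\log M_1(1)\ge0$, this shows that $P_1\in\mathcal P(h,\eps)$.

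\paragraph{Step 5: the distance between the data laws.}
Let $d_j^2$ be the squared Hellinger distance between the laws of $S_j$ under $P_0$ and $P_1$, with the convention $d^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive under sums of measures. We split each law of $S_j$ into the part coming from the atom and the rest. The two remaining densities are both at least $g_j$, and their difference is $F_j$. Therefore
\[
d_j^2\le(\sqrt{\pi_0}-\sqrt{\pi_1})^2+\int_\R\min\left(|F_j|,\ F_j^2/g_j\right)ds .
\]
We bound the pieces with \eqref{eq:Delta} and \eqref{eq:g}:
\begin{itemize}
\item the first term is at most $\|\Delta\|_1^2\le4a^2e^{-t-L}$, since $t\ge2D+L$;
\item the range $s>t+D_1$ contributes at most $e^{-t-D_1}\int e^s|F_j|\le2ae^{-t-L}$;
\item the range $s<t-D_1$ contributes at most $2e^{-D-L}\|\Delta\|_1\le4ae^{-t-L}$;
\item the range $|s-t|\le D_1$ contributes at most $32D_2\eps^{-1}\int F_j^2e^s$.
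\end{itemize}
By \eqref{eq:energy}, the bound $\theta\le L$ and the definition of $t$,
\[
\sum_{j=0}^km_jd_j^2\le\frac{192a^2D_2}\eps Ne^{-t-\theta+\lambda^2}+(4a^2+6a)Ne^{-t-L}\le\frac{200a^2D_2}{\eps}Ne^{-t-\theta+\lambda^2}=\eps^2 .
\]
A paired observation is a bijective function of $(T,W_1,\dots,W_k)$, and the errors are independent of $T$ with the same law under both hypotheses. Its squared Hellinger distance is thus $d_0^2$. The squared Hellinger distance is subadditive over independent observations, and the Hellinger distance dominates total variation. The two data laws are therefore within total variation distance $\eps$. \qed

\subsection{Proof of Corollary~\ref{cor:sums}: price of the error}\label{sec:proof_cor}
(i) We have $\rho_1(\frac12+iy)^2=e^{-\nu\chi(y)}$, and both $L$ and $H$ are $O(\nu)$. Condition \eqref{eq:cond} thus holds for large $\nu$, and $\mathcal E+\log(1+H)=o(\nu)$. Since $0\le\log(1+e^x)-x_+\le\log2$,
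\[
\log\neff=\log n+\nu\int_\R(b-\chi(y))_+\,p(y)\,dy+o(\nu).
\]
Theorems~\ref{th:upper}(i) and~\ref{th:lower} give the expansion of $h^*$. The function $\chi$ is minimal at $0$ and continuous there, so the integral is positive exactly when $b>\chi(0)$.

\medskip
(iii) Normalise $K_V(1)=1$, so that $\KL_V=K_V'(1)$ and $\chi(y)=-2\log|K_V(\frac12+iy)|$. On the strip $\frac12\le\re z\le1$, the function $\log|K_V|$ is subharmonic and nonpositive. It is therefore at most the Poisson integral of its boundary values. By \eqref{eq:poisson} with $\beta=\frac12$, for $0<v<\frac12$,
\[
-\log K_V(1-v)\ge\int_\R\frac{\sin(2\pi v)\;\chi(y)/2}{\cosh(2\pi y)+\cos(2\pi v)}\,dy+\int_\R\frac{\sin(2\pi v)\,\log(1/|K_V(1+iy)|)}{\cosh(2\pi y)-\cos(2\pi v)}\,dy .
\]
Divide by $v$ and let $v\to0$. Both integrands are nonnegative, so Fatou's lemma gives
\[
\KL_V\ge c_V+\pi\int_\R\frac{\log(1/|K_V(1+iy)|)}{\sinh^2(\pi y)}\,dy .
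\]
The last integral is positive, because $y\mapsto K_V(1+iy)$ is the characteristic function of a non-degenerate law. In particular, $c_V$ is finite.

\medskip
(ii) We have $\log\neff\ge\log m-\nu c_V$, and hence $\log(N/\neff)=O(\nu)$. Theorem~\ref{th:upper}(ii) gives $h^*\ge\log m-\nu c_V-O(\nu^{2/3})$. Conversely, fix $b>0$. For large $\nu$ we have $n\le\lceil me^{-b\nu}\rceil$, and raising the number of pairs to this value cannot decrease the reach. Part (i) then gives
\[
h^*\le\log m-\nu\int_\R\min(\chi(y),b)\,p(y)\,dy+o(\nu).
\]
The integral increases to $c_V$ as $b\to\infty$, which completes the proof. \qed

\end{document}
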